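# Optimal Rates for Online Kernel Density Estimators That Write Each Bandwidth k Times

Claude

*Autonomous unpublished manuscript*

***Abstract*—An online kernel density estimator (KDE) adds one kernel per observation to a running sum and never changes it. We determine how accurate it can be when the bandwidths are its only freedom. For smooth densities on $\mathbb R^d$, the optimal $L_1$ error is $n^{-1/2}+n^{-2/(d+2)}$ up to logarithmic factors, against $n^{-2/(d+4)}$ for classical bandwidth sequences. We attain it with equally weighted Gaussian kernels, choosing each bandwidth to cancel the sampling noise of earlier observations. On Gaussian mixtures, the resulting log-loss regret against the true density is polylogarithmic for $d\le2$ and has the optimal exponent $(d-2)/(d+2)$ otherwise. We also determine the value of revising bandwidths. With $k$ writes per observation, the optimal error exponent is $\min\{1/2,\,1-1/\sum_{j=0}^k(2/d)^j\}$. It cannot be improved with any average number of writes below $k+1$, even using arbitrary radial kernels and knowledge of the density and of the future.**

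***Index Terms*—Online, kernel density estimation, bandwidth selection, regret analysis, lower bounds, anomaly detection.**

## I. Introduction

A density-based anomaly detector scores each instance by an estimate built from the earlier ones and raises an alarm when the score is low. Kerpicci, Ozkan and Kozat [1] build such a detector from Gaussian KDEs whose bandwidths vary in space and time, processing each instance once. Their regret bound compares the result with the best member of a class of KDEs. It leaves open how close bandwidth optimization can bring an online KDE to the true density.

We answer this question for the estimator

$$f_n(x)=\frac1n\sum_{i=1}^nK_{h_i^2}(x-X_i),\tag{1}$$

where $K_v$ is the $N(0,vI)$ density and $h_i$ is fixed when $X_i$ arrives. We then answer it for every fixed budget of later bandwidth changes.

The upper bounds use bandwidths to cancel noise. Giving a point a narrow kernel instead of a wide one adds a known oscillating function to the sum. Later points can therefore erase the fluctuations left by earlier ones.

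The lower bounds come from a conflict between two requirements. Wide kernels spread mass outward, so few kernels can be wide at any time. Yet the last $m$ arrivals can resemble the density only through kernels of width at least about $m^{-1/d}$. Each well separated value of $m$ costs one write per observation.

### A. Related Work

Estimators of the form (1) go back to Wolverton and Wagner [2]. With the usual deterministic bandwidths they have the batch rate $n^{-2/(d+4)}$, and the known price of being online is a constant factor [3]. For a common bandwidth and a nonnegative kernel on the line, the rate $n^{-2/5}$ cannot be beaten for any density [4].

Abramson's square root law [5] and its refinements reduce the bias. Giné and Sang [6] obtain $(\log n/n)^{4/(d+8)}$ with a batch estimator, on regions where the density is bounded away from zero. Tails can destroy this improvement [7]. Individual data-dependent bandwidths are studied for consistency in [8], and limits on tuning location-dependent bandwidths are proved in [9]. Higher rates are also available by reweighting or moving the points [10], [11], which (1) forbids. Our bounds are global and keep the weights and centers fixed.

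Several of our tools have precedents. Passing an error on to later decisions is the principle of sigma-delta modulation [12]. Online thinning [13] tilts acceptance probabilities to balance a stream at many scales. We merge blocks by the logarithmic method [14], and our lower bound counts writes at separate time scales in the spirit of [15]. The local scale in Section III is of the Fefferman–Phong type [16].

### B. Contributions

For an integer $k\ge1$, put

$$\sigma_k=\sum_{j=0}^k(2/d)^j,\qquad \beta_k=\min\{1/2,\;1-1/\sigma_k\}.\tag{2}$$

- We construct rules with $k$ writes per observation that match any given density estimator up to an error $n^{-\beta_k}$ on smooth densities, ignoring logarithms (Theorem 1 and Lemma 2). For $k=1$, no bandwidth is ever changed.
- We prove a matching lower bound for each individual density (Theorem 2).
- We deduce the minimax exponent $\min\{\beta_k,s/(2s+d)\}$ on Hölder classes of order $s>2$, and the regret exponent $1-2\beta_k$ on Gaussian mixtures (Theorem 3).

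TABLE I: ERROR EXPONENTS

| $d$ | Classical | $k=1$ | $k=2$ | $k=3$ |
|---|---|---|---|---|
| 1 | 2/5 | 1/2 | 1/2 | 1/2 |
| 2 | 1/3 | 1/2 | 1/2 | 1/2 |
| 3 | 2/7 | 2/5 | 1/2 | 1/2 |
| 4 | 1/4 | 1/3 | 3/7 | 7/15 |
| 6 | 1/5 | 1/4 | 4/13 | 13/40 |

### C. Organization

Section II defines the model. Section III splits a density into simple pieces, and Section IV constructs the estimator. Section V proves the lower bound. Section VI derives the rates, the regret and a detection guarantee. Section VII concludes.

## II. Problem Description

Let $X_1,X_2,\dots$ be i.i.d. with density $f$ on $\mathbb R^d$. At time $t$ the estimate is

$$f_t(x)=\frac1t\sum_{i\le t}\kappa_{i,t}(x-X_i),\tag{3}$$

where each $\kappa_{i,t}$ is a probability density. A *write* is a pair $(i,t)$ with $i=t$, or with $i<t$ and $\kappa_{i,t}\neq\kappa_{i,t-1}$. Let $W_n$ count the writes up to time $n$.

A *$k$-write rule* uses only the kernels $K_v$. It chooses them from the data seen so far and internal randomness, without knowing the length of the stream. It satisfies $W_n\le kn+o(n)$ on every stream, and $W_n=n$ if $k=1$. Its internal computation is unrestricted.

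For $q\in\{1,2\}$, let $D_q(f,g)=\int|f^{1/q}-g^{1/q}|^q$. These are the $L_1$ distance and the squared Hellinger distance. The regret against the true density is

$$\mathcal R(T)=\mathbb E\sum_{t=1}^T\log\frac{f(X_{t+1})}{f_t(X_{t+1})}.$$

Note that $\beta_1=\min\{1/2,2/(d+2)\}$ and $\beta_k\le\beta_\infty:=\min\{1/2,2/d\}$. The symbols $C$, $\lesssim$ and $\asymp$ involve constants depending on $d$ and on any density class under discussion.

For $b\ge0$, define

$$\psi(e;b)=\frac{|e|^q}{(|e|+b)^{q-1}},\qquad\Psi(e;b)=\int\psi(e(x);b(x))\,dx,$$

with $\psi(0;0)=0$. Then $\Psi(f-g;g)\asymp D_q(f,g)$. The function $\psi$ is jointly convex and homogeneous of degree one, hence jointly subadditive. It also satisfies $\psi\asymp\min\{|e|,|e|^qb^{1-q}\}$, $\psi(\lambda e;b)\le\lambda^2\psi(e;b)$ for $\lambda\ge1$, and

$$|e|\le b+2\psi(e;b),\qquad \psi(e;b')\lesssim\psi(e;b)+\psi(b'-b;b).\tag{4}$$

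The second inequality is immediate if $b'\ge b/2$. Otherwise it follows from the first, since $\psi(b'-b;b)\ge b/6$.

**Remark:** The estimator of [1] also cuts kernels off at cell boundaries and reweights several running sums, so it is not literally of the form (3). Our model isolates the effect of the bandwidths.

## III. Atom Construction

Let $\chi(y)=\exp(-1/(1-|y|^2))$ for $|y|<1$, and $\chi(y)=0$ otherwise. An *atom of weight $w>0$* is a function $p$ with $\int p=w$ of the form

$$p(x_0+ry)=wr^{-d}\chi(y)^2e^{u(y)}.$$

Here $u$ and its first two derivatives are bounded on the unit ball by a constant $B_d$, fixed in Lemma 1. Define

$$\mathcal C_n(f)=\inf_g\Big\{D_q(f,g)+\sum_aw_a(nw_a)^{-q\beta_k}\Big\},\tag{5}$$

where $g=\sum_ap_a$ ranges over finite sums of atoms with $\sum_aw_a\le1$. The product $n\,\mathcal C_n(f)$ is nondecreasing in $n$.

A positive function $\ell$ on $\{f>0\}$ is a *local scale* if, on every ball $B(x,\ell(x))$, we have $f>0$, $\ell/\ell(x)\in[1/4,4]$, and $\|\nabla^i\log f\|\le\ell(x)^{-i}$ for $i=1,2$.

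**Lemma 1.** *If $\ell$ is a local scale, then $\mathcal C_n(f)\lesssim\int f\min\{1,(nf\ell^d)^{-q\beta_k}\}$.*

*Proof.* Take a maximal family of disjoint balls $B(x_a,\ell_a/40)$, where $\ell_a=\ell(x_a)$. Every $B(x,\ell(x)/40)$ meets one of them. For that ball, $\ell(x)\le16\ell_a$, so $|x-x_a|<\ell_a/2$.

The balls $B(x_a,\ell_a)$ containing a given point have comparable radii, so their overlap is bounded by a volume argument. Put $\chi_a=\chi((\cdot-x_a)/\ell_a)$ and $S=\sum_a\chi_a^2$. On $\{f>0\}$ we get $S\asymp1$ and $\|\nabla^iS\|\lesssim\ell^{-i}$.

Thus $p_a=f\chi_a^2/S$ is an atom for a suitable $B_d$, and $w_a\asymp f\ell^d$ on its ball. Keep the atoms with $nw_a\ge1$ and use $D_q(f,g)\le\|f-g\|_1$. □

Fix a large constant $B$. Let $\mathcal G$ be the class of Gaussian mixtures with at most $B$ components, means of norm at most $B$, and covariance eigenvalues in $[1/B,B]$. Let $\mathcal H_s$ be the class of densities supported in $[0,1]^d$ whose Hölder norm of order $s$ on $\mathbb R^d$ is at most $B$.

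**Lemma 2.** *(a) For $q=2$ and $f\in\mathcal G$, $\mathcal C_n(f)\lesssim n^{-2\beta_k}\log^Cn$.*

*(b) For $q=1$, $s>2$ and $f\in\mathcal H_s$, $\mathcal C_n(f)\lesssim(n^{-\beta_k}+n^{-s/(s+d)})\log n$. For $s\ge4$ the first term dominates.*

*Proof.* (a) The function $c/(1+|x|)$ is a local scale for small $c$. Apply Lemma 1, noting that the mass outside $|x|\le\log n$ is $O(1/n)$.

(b) Since $4/(4+d)\ge\beta_\infty$, we may assume $s\le4$. Put

$$m=\max\Big\{f^{-1/s},\ \max_{1\le i<s}(\|\nabla^if\|/f)^{1/i}\Big\}.$$

The function $y\mapsto f(x+y/m(x))/f(x)$ has derivatives bounded by one at the origin and a bounded Hölder seminorm. On a fixed small ball, it therefore lies in $[1/2,2]$ and has derivatives bounded by two. So $m(x')\le4m(x)$ whenever $|x'-x|\le c_0/m(x)$. Applying this also with $x,x'$ exchanged shows that $c/m$ is a local scale for small $c$.

Next we use nonnegativity. For a unit vector $\theta$, let $a_1,a_2,a_3$ be the Taylor coefficients of $t\mapsto f(x+f(x)^{1/s}t\theta)/f(x)$, with $a_3=0$ if $s\le3$. As $|t|^s\le t^2+t^4$, the polynomial

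$$1+a_1t+(a_2+C)t^2+a_3t^3+Ct^4$$

is nonnegative on $\mathbb R$. It thus equals $|1+z_1t+z_2t^2|^2$ for some complex $z_1,z_2$. Comparing coefficients gives $a_1^2/4\le a_2+C'$ and $a_3^2\lesssim a_2+C'$. In particular $\nabla^2f\succeq-Cf^{1-2/s}I$, and

$$\Delta\sqrt f\ge-Cf^{1/2-2/s},\qquad fm^2\lesssim\Delta f+Cf^{1-2/s}.\tag{6}$$

Fix $\lambda>0$. Multiply the first inequality by a cutoff that rises linearly in $\sqrt f$, from $0$ at $\sqrt\lambda/2$ to $1$ at $2\sqrt\lambda$. Integration by parts gives $\int_{\lambda/4<f<4\lambda}|\nabla f|^2\lesssim\lambda^{2-2/s}$.

Now multiply the second inequality by a trapezoidal function of $f$, equal to one on $[\lambda,2\lambda]$ and supported in $[\lambda/4,4\lambda]$. Another integration by parts gives

$$\int_{\lambda\le f\le2\lambda}m^2\lesssim\lambda^{-2/s}.$$

Since $d\beta_k\le2$, Hölder's inequality bounds the contribution of this band in Lemma 1 by $C\lambda(n\lambda^{1+d/s})^{-\beta_k}$. This is monotone in $\lambda$. It has order $n^{-\beta_k}$ at $\lambda\asymp1$ and order $\lambda_0$ at $\lambda_0=n^{-s/(s+d)}$. There are $O(\log n)$ dyadic bands above $\lambda_0$, and $\{f\le\lambda_0\}$ contributes at most $\lambda_0$. □

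## IV. The Proposed Density Estimator

In Sections IV-A and IV-B, $n$ exceeds a constant depending on $d$. We write $L=\lceil\log n\rceil$ and $\varepsilon=L^{-2}$.

### A. Local Deconvolution

A Gaussian can be reproduced very accurately from slightly wider ones.

**Lemma 3.** *If $0\le\delta\le6\varepsilon v$, there is a function $V$ supported in $B(0,L\sqrt v)$ such that $|V|\le L^{d+1}v^{-d/2}$ and $\|K_{v'}*V-K_{v'-\delta}\|_1\le n^{-2}$ for all $v'\ge v$.*

*Proof.* It suffices to treat $v'=v$. Put $\eta=12\varepsilon v$ and

$$V_0=\sum_{i=1}^L(-1)^{i+1}\binom Li K_{i\eta-\delta}.$$

Its Fourier transform $e^{\delta|\xi|^2/2}[1-(1-e^{-\eta|\xi|^2/2})^L]$ lies in $[0,Le^{-\eta|\xi|^2/4}]$. Hence $|V_0|\le L(\pi\eta)^{-d/2}$.

With $a=(v-\delta)/L$, we have $K_{v-\delta}-K_v*V_0=(K_a-K_{a+\eta})^{*L}$. Since $\|\partial_aK_a\|_1\le d/a$, this has $L_1$ norm at most $(24d/L)^L$. Let $V$ be the restriction of $V_0$ to the stated ball. This changes it by at most $2^L\,\mathbb P(|Z|>L)$ in $L_1$, where $Z\sim N(0,I)$. Both errors are $o(n^{-2})$. □

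### B. Noise Cancelling Bandwidths for One Atom

Fix an atom $p$ of weight $w\le1$, translated and scaled to the unit ball, and put $\rho=\sqrt p$. There are $N\le n$ independent rounds. In each, a point arrives with sub-probability density $\tilde p$ concentrated on $\{p>0\}$, and otherwise nothing arrives. The rule knows $p$ but not $\tilde p$.

*1) Nominal bandwidths:* Given a floor $v_0\in[n^{-2},L^{-13}]$, let $v_l=v_0e^{\varepsilon l}$. Let $R=O(L^3)$ be the first index with $v_R\ge L^{-12}$. The rule has two modes:

$$H_{l,t}=Nv_l\quad\text{(anytime)},\qquad H_{l,t}=N-t+1\quad\text{(terminal)}.$$

Let $\Lambda=L^A$, with $A=A(d)$ large. Set $F_{-1,t}=0$, $F_{R,t}=p$, and, for $0\le l<R$,

$$\alpha_{l,t}^2=\frac{\Lambda}{H_{l,t}v_l^{d/2}},\qquad F_{l,t}=(\rho-\alpha_{l,t})_+^2,$$

$$c_{l,t}=\tfrac12\min\{F_{l,t}-F_{l-1,t},\ F_{l+1,t}-F_{l,t}\}.$$

The function $F_{l,t}$ is the nominal density of the arrivals that receive variance at most $v_l$.

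*2) Feedback:* We replace $F_{l,t}$ by $G_{l,t}=F_{l,t}-y_{l,t}$, where $y_{l,t}$ depends on the past and $|y_{l,t}|\le c_{l,t}$. We keep $G_{-1,t}=0$ and $G_{R,t}=p$. Then

$$0\le G_{l,t}-G_{l-1,t}\le2(F_{l,t}-F_{l-1,t}).\tag{7}$$

Let $J_t$ be the level chosen in round $t$. For a family of functions $\Phi=(\Phi_j)_j$, put

$$\langle\Phi\rangle_t=\Phi_{J_t}(\cdot-X_t)-\sum_j\Phi_j*(G_{j,t}-G_{j-1,t}),$$

where the first term is zero if nothing arrives. For $l\ge j+6$, let $V_{l,j}$ be the function of Lemma 3 with $v=v_l$ and $\delta=v_{j+6}-v_j$. Otherwise let $V_{l,j}=0$.

**Algorithm 1** Noise Cancelling Bandwidth Assignment

For $t=1,\dots,N$, with $0\le l<R$ and $\tau_{l,i}=\lfloor\varepsilon H_{l,i}\rfloor$:

1. Form the functions $z_{l,t}=\sum_{i:\,i<t\le i+\tau_{l,i}}\zeta_{l,i}/\tau_{l,i}$.
2. Clip $z_{l,t}$ pointwise to $[-c_{l,t},c_{l,t}]$ to obtain $y_{l,t}$.
3. If $X_t$ arrives, choose $J_t=j$ with probability $(G_{j,t}-G_{j-1,t})(X_t)/p(X_t)$, and give $X_t$ the kernel $K_{v_j}$.
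4. Record the noise $\zeta_{l,t}=\langle(V_{l,j})_j\rangle_t$.

Let $S_t$ be the sum of the kernels placed in the first $t$ rounds.

**Proposition 1.** *In anytime mode, let $t\le N$ and $\beta=\beta_1$. In terminal mode, let $t=N$ and $\beta=\beta_\infty$. With $\Theta=(Nw)^{1-\beta}+Nwv_0$,*

$$\mathbb E\,\Psi(S_t-tp;np)\lesssim L^C\big[1+\Theta^q(nw)^{1-q}+n\Psi(\tilde p-p;p)\big].\tag{8}$$

*Proof.* **Step 1: Small fields.** Put $\omega=\log(1/\chi)$ on the unit ball. Direct calculation gives

$$|\nabla\rho|\lesssim\omega^2\rho,\qquad|\Delta\rho|\lesssim\omega^4\rho,\qquad\chi\omega^4\lesssim L^4\chi+1/n.\tag{9}$$

The function $b=np+1$ satisfies $|\nabla\log b|\lesssim\omega^2\min\{1,n\chi^2\}\lesssim L^2$. Consequently,

$$e^{-\varepsilon/2}\le p(x)/p(x')\le e^{\varepsilon/2}\quad\text{if }np(x')\ge1\text{ and }|x-x'|\le L\sqrt{v_R}.\tag{10}$$

Call a random function $e$ *small* if $\mathbb E\int_{|x|\le2}\psi(e;b)$ obeys the bound in (8). We have $\psi(e;np)\lesssim\psi(e;b)+1$, and $S_t$ has mass $O(1)$ outside $B(0,2)$. So it suffices to show that $S_t-tp$ is small.

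The functions $\Theta\chi+1$ and $n|\tilde p-p|$ are small, as is any $e$ with $\mathbb E\|e\|_1\lesssim1$. By the properties of $\psi$, so are:

- sums of $L^C$ small functions;
- functions whose pointwise root mean square is at most $L^C$ times a deterministic small function;
- convolutions of a small function supported in $B(0,2)$ with $K_v$ for $v\le v_R$, or with the uniform density $U_l$ on $B(0,L\sqrt{v_l})$.

The last claim follows from Jensen's inequality and $b(x)/b(x')\le e^{CL^2|x-x'|}$. In particular, $ne_l$ is small for $e_l=U_l*|\tilde p-p|$.

**Step 2: Error identity.** Let $Q_l$ denote convolution with $K_{v_l}-K_{v_{l+1}}$. Telescoping and Lemma 3 give

$$\Big\|K_{v_j}-\sum_{l<R}Q_lV_{l,j}-K_{u_j}\Big\|_1\le2Rn^{-2}.$$

Here $u_j=v_R-(v_{j+6}-v_j)$ if $j+6<R$, and $u_j=v_j$ otherwise. In both cases $u_j\in[v_R/2,v_R]$. Summation by parts gives

$$\sum_jK_{v_j}*(G_{j,i}-G_{j-1,i})=K_{v_0}*p-\sum_{l<R}Q_l(p-F_{l,i}+y_{l,i}).$$

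Therefore, up to an $L_1$ error $O(1)$,

$$\begin{aligned}S_t-tp={}&t(K_{v_0}*p-p)-\sum_{l<R}Q_l\sum_{i\le t}(p-F_{l,i})+\sum_{i\le t}\langle(K_{u_j})_j\rangle_i\\&+\sum_{l<R}Q_l\sum_{i\le t}(z_{l,i}-y_{l,i})+\sum_{l<R}Q_l\sum_{i\le t}(\zeta_{l,i}-z_{l,i}).\end{aligned}\tag{11}$$

We show that each of the five terms is small.

**Step 3: The two bias terms.** Since $\beta\le1/2$, we have $\min\{p,\alpha\rho\}\le p(\alpha^2/p)^\beta$. Also $\beta(1+d/2)\le1$ in anytime mode, and $\beta d/2\le1$ in terminal mode. In both modes,

$$\sum_{i\le N}v_l\min\{p,\alpha_{l,i}\rho\}\lesssim\Lambda(Np)^{1-\beta}\lesssim\Lambda\Theta\chi.\tag{12}$$

The function $p-(\rho-\alpha)_+^2$ has the Lipschitz gradient $2\min\{\rho,\alpha\}\nabla\rho$. By (9), its Laplacian is $O(\omega^4\min\{p,\alpha\rho\})$. The heat equation gives

$$Q_lg=-\tfrac12\int_{v_l}^{v_{l+1}}K_v*\Delta g\,dv.$$

So (9) and (12) show that the second term of (11) is small. The first is small in the same way, because $Nv_0|\Delta p|\lesssim Nwv_0\chi\omega^4$.

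**Step 4: Coarse noise.** If $|\Phi_j|\le\bar\Phi$ for all $j$, then pointwise

$$|\mathbb E[\langle\Phi\rangle_i\mid\text{past}]|\le\bar\Phi*|\tilde p-p|,\qquad\operatorname{Var}(\langle\Phi\rangle_i\mid\text{past})\le\|\bar\Phi\|_\infty\,\bar\Phi*\tilde p.\tag{13}$$

Take $\bar\Phi=2^{d/2}K_{v_R}$. Since $K_{v_R}*b\lesssim b$, we have $NK_{v_R}*p\lesssim Np+1$. Split the third term of (11) into a drift and a martingale. Its root mean square is then at most a constant times

$$L^C\big(\sqrt{Nw}\,\chi+1+NK_{v_R}*|\tilde p-p|\big).$$

As $\sqrt{Nw}\le\Theta+1$, this term is small.

**Step 5: Room for the feedback.** Suppose $\zeta_{l,i}(x)\ne0$. By (7), there are $j\le l-6$ and $x'\in B(x,L\sqrt{v_l})$ with $p(x')>\alpha_{j,i}^2\ge1/n$. Since $p\lesssim1$, this forces $H_{l,i}\ge H_{j,i}\gtrsim\Lambda$, so $\tau_{l,i}\ge1$.

Each level decreases $\alpha^2$ by a factor of at least $e^{\varepsilon/2}$. Between times $i$ and $i+\tau_{l,i}$, it increases by a factor of at most $e^{2\varepsilon}$. For every $t$ in this window, (10) gives

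$$p(x)\ge e^{-\varepsilon/2+5\varepsilon/2-2\varepsilon}\alpha_{l-1,t}^2=\alpha_{l-1,t}^2.$$

Thus, for every round $t$, the functions $\zeta_{l,t}$ and $z_{l,t}$ vanish for $l<6$, and otherwise vanish outside $\{\rho\ge\alpha_{l-1,t}\}$. On this set $\rho-\alpha_{l,t}\gtrsim\varepsilon\rho$. Factoring the differences of squares in $c_{l,t}$ gives

$$c_{l,t}\gtrsim\varepsilon^2\alpha_{l,t}\rho.\tag{14}$$

**Step 6: Clipping.** Fix a round $t$ and a point $x$ in this set. Put $\theta=\alpha_{l,t}^2/\Lambda\le p(x)$. In this step the exponents $C$ do not depend on $A$.

We have $|V_{l,j}|\lesssim L^CU_l$. By (10) and (13), each $\zeta_{l,i}(x)$ has size $O(L^Cv_l^{-d/2})$, conditional mean $O(L^Ce_l)$, and conditional variance $O(L^Cv_l^{-d/2}(p+e_l))$.

The coefficients in $z_{l,t}$ are deterministic and at most $2/(\varepsilon H_{l,t})$. There are at most $2\varepsilon H_{l,t}$ of them. The martingale part of $z_{l,t}(x)$ therefore has increments $O(L^C\theta)$ and total conditional variance $O(L^C\theta(p+e_l))$.

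Freedman's inequality [17] states that a martingale with increments bounded by $a$ and total conditional variance at most $v$ is $O(L\sqrt v+L^2a)$ with probability at least $1-2e^{-L^2}$. With that probability,

$$|z_{l,t}|\lesssim L^C(\sqrt\theta\,\rho+e_l)=L^C(\Lambda^{-1/2}\alpha_{l,t}\rho+e_l).$$

Choose $A$ so large that the first summand, with its constant, is at most $c_{l,t}$, using (14). Then $|z_{l,t}-y_{l,t}|\lesssim L^Ce_l$. On the exceptional event $|z_{l,t}|\le n^C$, which contributes $O(1)$ to the expected $L_1$ norm over all rounds and levels. The fourth term of (11) is therefore small.

**Step 7: Noise not yet cancelled.** In terminal mode, every window ends by time $N$. The fifth term of (11) then vanishes.

In anytime mode, $\sum_{i\le t}(\zeta_{l,i}-z_{l,i})$ is a combination of at most $H=Nv_l$ of the $\zeta_{l,i}$, with deterministic coefficients in $[0,1]$. It vanishes outside $\{\rho\ge\alpha_{l,t}\}$. On that set, its root mean square is at most a constant times

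$$L^C\Big(He_l+\sqrt{Hv_l^{-d/2}(p+e_l)}\Big)\lesssim L^CH(e_l+\alpha_{l,t}\rho).$$

This is small by (12). □

### C. Using k Writes

We keep the one-atom setting, now with $n$ rounds.

**Proposition 2.** *There is a rule such that, for all $t\le n$,*

$$\mathbb E\,\Psi(S_t-tp;np)\lesssim\log^C(2n)\big[(nw)^{1-q\beta_k}+n\Psi(\tilde p-p;p)\big].\tag{15}$$

*It writes each arrival at most $k$ times, apart from $O(nw/\log(2n))$ further writes in total. For $k=1$ it never rewrites.*

*Proof.* Put $\mu=nw$. By (4), any bandwidths give the bound $C\mu+Cn\Psi(\tilde p-p;p)$. We may therefore assume that $n$ is large and $\mu\ge L^{A'}$, with $A'=A'(d)$ large. Set

$$\Theta_*=\mu^{1-\beta_k}\ge\sqrt\mu,\qquad\mu_j=\Theta_*^{\sigma_j}.$$

Then $\mu_{j+1}=\Theta_*\mu_j^{2/d}$ and $\mu_k\ge\mu$.

If $Nw\le\min\{\mu,\mu_1\}$, anytime mode with $v_0=n^{-2}$ has $\Theta\lesssim\Theta_*$. When $\mu_1\ge\mu$, we take $N=n$ and are done. This includes the case $k=1$.

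Otherwise put $N_1=\lfloor\mu_1/w\rfloor$. Split the rounds into blocks of length $N_1$, and use anytime mode on the current block. Group the completed blocks according to the binary expansion of their number. This gives $O(L)$ groups, of lengths $N=2^iN_1$.

When a group forms, reassign its bandwidths in terminal mode. Let $j\in\{1,\dots,k-1\}$ be the least index with $Nw\le\mu_{j+1}$, so that $Nw\ge\mu_j/2$. Use the floor

$$v_0=(\Lambda L^6/\mu_j)^{2/d},$$

which is admissible for large $A'$. Then $Nwv_0\le L^C\Theta_*$ and $(Nw)^{1-\beta_\infty}\le\Theta_*$.

Call a point *exceptional* if its variance exceeds the floor. Keep at most $Nw/L^2$ exceptional points in the group, and move the others to the floor.

We bound the cost of this move. Since $y_{0,t}=0$, the original number $Y$ of exceptional points is a sum of independent indicators. By (4), its mean satisfies

$$\nu\le\sum_t\int\tilde p\min\{1,2\alpha_{0,t}/\rho\}\lesssim\sqrt{\Lambda Nw\,v_0^{-d/2}}+N\Psi(\tilde p-p;p).$$

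The square root is $O(Nw/L^3)$. Also $\mathbb E(Y-2\nu)_+\le\operatorname{Var}(Y)/(4\nu)\le1/4$. Hence the expected number of moved points is $O(1+N\Psi(\tilde p-p;p))$, and each changes the sum by at most two in $L_1$. Adding (8) over the groups and the current block proves (15).

A point is written on arrival, on its first reassignment, and when $j$ increases. These are at most $k$ writes. Any other write requires the point to be exceptional in its old or new group. Groups of equal length are disjoint and there are $O(L)$ lengths, so there are $O(nw/L)$ such writes. □

### D. Combination of the Atoms

Let $\hat f_n$ be any sequence of density estimators, which we call the *pilot*. Give $X_1$ the kernel $K_1$ permanently. For $n=1,2,4,\dots$, process the epoch $(n,2n]$ as follows.

Choose $g=\sum_ap_a$ within $1/n$ of the infimum defining $\mathcal C_n(\hat f_n)$. By separability, a fixed countable set of candidates suffices, so the choice is measurable. Send each new $X_t$ to atom $a$ with probability $p_a(X_t)/g(X_t)$, and run the rule of Proposition 2 for each atom. If $g(X_t)=0$, use $K_1$.

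**Theorem 1.** *This is a $k$-write rule. For either choice of $q$, every density $f$ and every $t\ge2$,*

$$\mathbb ED_q(f_t,f)\lesssim\log^C(2t)\Big[\mathcal C_t(f)+\max_{n\le t}\frac nt\,\mathbb ED_q(\hat f_n,f)+\frac1t\Big],$$

*with constants depending only on $d$.*

*Proof of Theorem 1.* Since $\sum_aw_a\le1$, the additional writes up to time $t$ number $O(t/\log t)$.

Condition on the start of an epoch. Atom $a$ receives points with density $\tilde p_a=fp_a/g$. By homogeneity,

$$\sum_a\Psi(\tilde p_a-p_a;p_a)+\int_{g=0}f=\Psi(f-g;g).$$

Let $S$ be the kernel sum of the epoch after $i$ of its rounds. Subadditivity and (15) bound $\mathbb E\Psi(S-ig;ng)$. By (4), we may replace $g$ by $f$ at a cost $O(nD_q(f,g))$. Thus

$$\begin{aligned}\mathbb E\,\Psi(S-if;nf)&\lesssim\log^C(2n)\Big[\sum_a(nw_a)^{1-q\beta_k}+nD_q(f,g)\Big]\\&\lesssim\log^C(2n)\big[n\,\mathcal C_n(f)+nD_q(\hat f_n,f)+1\big].\end{aligned}$$

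The second line uses the choice of $g$ and the triangle inequality for $D_q^{1/q}$. The $O(\log t)$ epochs begun by time $t$ have total length at most $2t$. Summing over them by subadditivity, and using $n\,\mathcal C_n\le t\,\mathcal C_t$, completes the proof. □

## V. Lower Bound

Here the kernels in (3) may have any shape, and may depend on $f$ and on the entire stream. We assume one of the following:

(i) $f$ has compact support and all kernels are even.

(ii) $d\ge3$, $f$ is arbitrary, and all kernels are radial.

Case (i) includes full bandwidth matrices. Both cases include mixtures of bandwidths.

**Theorem 2.** *If $\limsup_n\mathbb EW_n/n<k+1$, then there is $c>0$ such that, for all large $n$,*

$$\frac1n\sum_{t\le n}t\,\mathbb E\|f_t-f\|_1\ge c\,n^{1-\beta_k}.$$

*In particular, $\limsup_nn^{\beta_k}\mathbb E\|f_n-f\|_1>0$.*

*Proof of Theorem 2.* Write $e_t=t\,\mathbb E\|f_t-f\|_1$, $e_0=0$, and $\bar e=n^{-1}\sum_{t\le n}e_t$. Fix $\eta>0$ such that $\mathbb EW_n<(k+1)(1-5\eta)n$ for large $n$. Constants may now depend on $f$, $k$ and $\eta$.

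Choose $\Omega=B(0,a)$, with $a\ge1$ and $\int_\Omega f\ge1-\eta$. In case (i), let it contain the support.

**Step 1: Few kernels are wide.** We claim that there is a bounded $\varphi$ such that, for every allowed kernel $\kappa$ and every $x$ in the support of $f$,

$$\varphi(x)-\int\varphi(x+y)\kappa(y)\,dy\gtrsim\int_{x+y\in\Omega}\min\{|y|^2,1\}\kappa(y)\,dy.\tag{16}$$

In case (i), take $\varphi(x)=(16a^2-|x|^2)_+$. The difference $\varphi(x)-[\varphi(x+y)+\varphi(x-y)]/2$ equals $|y|^2$ if $|y|\le3a$, and is at least $3a^2$ otherwise.

In case (ii), take $\varphi(x)=(1+|x|^2)^{-1/4}$, so that $-\Delta\varphi\ge\frac14(1+|x|^2)^{-5/4}$. It suffices to check (16) for the uniform distribution on a sphere of radius $r$. The $r$-derivative of the left side is $r/d$ times the average of $-\Delta\varphi$ on $B(x,r)$. This proves (16) for $|x|\le2a$.

If $|x|>2a$, the sphere meets $\Omega$ only when $r\ge|x|/2$. The left side is then $\gtrsim|x|^{-1/2}$, while the fraction of the sphere inside $\Omega$ is $O(|x|^{1-d})$. This proves the claim.

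Now $t\int\varphi(f-f_t)$ equals $\sum_{i\le t}(\mathbb E\varphi(X_i)-\varphi(X_i))$ plus the sum of the nonnegative left sides of (16) at the points $X_i$. Taking expectations gives

$$\mathbb E\sum_{i\le t}\int_{|y|>r,\ X_i+y\in\Omega}\kappa_{i,t}(y)\,dy\lesssim e_t/r^2\qquad(0<r\le1).\tag{17}$$

Taking positive parts first, and applying the central limit theorem to the nondegenerate variable $\varphi(X_1)$, gives $\bar e\gtrsim\sqrt n$.

**Step 2: The cost of one time scale.** Fix $m\le\eta n$ and radii $r\le r'$, where $r'\le1$ or $r'=\infty$. Let $M(r,r')$ be the sum, over all writes up to time $n$, of the mass that the written kernel puts on $r<|y|\le r'$.

Let $I$ be the set of points written during $(t,t+m]$. Pointwise,

$$(t+m)f_{t+m}-tf_t\le\sum_{i\in I}\kappa_{i,t+m}(\cdot-X_i).$$

Integrate this over $\Omega\setminus\bigcup_{i\in I}B(X_i,r)$. Choose $B'$ with $\int(f-B')_+\le\eta$. Then this set has $f$-mass at least $1-2\eta-Cr^d|I|$, so the expected left side is at least

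$$m(1-2\eta-Cr^d\,\mathbb E|I|)-e_t-e_{t+m}.$$

On the right, only displacements $|y|>r$ contribute. Those with $|y|\le r'$ belong to kernels written in the window. Those with $|y|>r'$ are bounded by (17).

Sum over $0\le t\le n-m$ and divide by $nm$. Each write lies in at most $m$ windows, and $\mathbb EW_n\le(k+1)n$. Hence, for a constant $C_1\ge1$,

$$\frac{\mathbb EM(r,r')}n\ge1-3\eta-C_1mr^d-\frac{C_1\bar e}{m\min\{r',1\}^2}.\tag{18}$$

**Step 3: Counting scales.** Put $r_{-1}=\infty$ and, for $0\le j\le k$,

$$m_j=\Big\lceil\frac{C_1\bar e}{\eta\min\{r_{j-1},1\}^2}\Big\rceil,\qquad r_j=\Big(\frac\eta{C_1m_j}\Big)^{1/d}.$$

By induction, $m_j$ is nondecreasing and $r_j$ is nonincreasing.

Suppose $m_k\le\eta n$. Then (18) gives $\mathbb EM(r_j,r_{j-1})\ge(1-5\eta)n$ for each $j$. The $k+1$ shells are disjoint and every written kernel has unit mass. So $\mathbb EW_n\ge(k+1)(1-5\eta)n$, a contradiction.

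Hence $m_k>\eta n$. Since $m_0\lesssim\bar e$ and $m_j\lesssim\bar e\,m_{j-1}^{2/d}$, we have $m_k\lesssim\bar e^{\,\sigma_k}$. Therefore

$$\bar e\gtrsim\max\{n^{1/\sigma_k},\sqrt n\}=n^{1-\beta_k}.\qquad\square$$

## VI. Rates, Regret and Anomaly Detection

We use two classical facts. The unrestricted minimax $L_1$ risk on $\mathcal H_s$ has order $n^{-s/(2s+d)}$ [18], [19]. A class whose Hellinger covering numbers are polynomial in the inverse radius, such as $\mathcal G$, admits an estimator with $\mathbb ED_2\lesssim(\log n)/n$ [20].

**Theorem 3.** *Fix $k\ge1$.*

*(a) For each $f\in\mathcal H_4$, some $k$-write rule depending on $f$ has $\mathbb E\|f_n-f\|_1\lesssim n^{-\beta_k}\log^Cn$. For no such $f$ can the exponent be improved.*

*(b) For $s>2$, some $k$-write rule has*

$$\sup_{f\in\mathcal H_s}\mathbb E\|f_n-f\|_1\lesssim n^{-\min\{\beta_k,\ s/(2s+d)\}}\log^Cn,$$

*and no $k$-write rule has a larger exponent.*

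*(c) Some $k$-write rule has $\mathcal R(T)\lesssim T^{1-2\beta_k}\log^CT$ uniformly on $\mathcal G$. If $d\ge3$, every $k$-write rule has $\mathcal R(T)\gtrsim T^{1-2\beta_k}$ for every density.*

*Proof of Theorem 3.* For (a) and (b), apply Theorem 1 and Lemma 2(b), with pilot $f$ and a minimax pilot respectively. Theorem 2 and the unrestricted minimax bound give the converses.

For (c), Theorem 1 and Lemma 2(a) give $\mathbb ED_2(f_t,f)\lesssim t^{-2\beta_k}\log^Ct$. We use the elementary inequality

$$a\log(a/b)-a+b\lesssim(1+\log_+(a/b))(\sqrt a-\sqrt b)^2.$$

Since $f_t\ge K_1(\cdot-X_1)/t$, we have $\log_+(f/f_t)\lesssim\log(2t)+|x|^2+|X_1|^2$. Where $|x|,|X_1|\le\log t$, this costs a factor $O(\log^2t)$. Elsewhere the logarithm matters only if $f>f_t$, in which case $(\sqrt f-\sqrt{f_t})^2\le f$. By Gaussian tails, that part contributes $O(1/t)$.

The expected Kullback–Leibler divergence at time $t$ is therefore $O(t^{-2\beta_k}\log^Ct)$, and we sum over $t$. Conversely, Pinsker's inequality, Cauchy–Schwarz and Theorem 2 give

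$$\mathcal R(T)\ge\frac1{2T}\Big(\frac1T\sum_{t\le T}t\,\mathbb E\|f_t-f\|_1\Big)^2\gtrsim T^{1-2\beta_k}.\qquad\square$$

**Remark:** The normal data in the artificial experiment of [1] form a planar Gaussian mixture. For such data, (c) gives polylogarithmic regret against the true density without ever changing a bandwidth.

Finally, suppose as in [1] that the data lie in a bounded domain on which anomalies are uniform. The detector accepts the region $\mathcal A=\{f_n\ge\varsigma\}$ of that domain. Any region $\mathcal A'$ with at least the same detection rate has no larger volume, so $\int_{\mathcal A'}f_n\le\int_{\mathcal A}f_n$. Consequently,

$$\int_{\mathcal A'}f-\int_{\mathcal A}f\le\|f_n-f\|_1.$$

The upper bounds in (a) and (b) thus control the excess false alarm rate over the Neyman–Pearson test, simultaneously at all thresholds.

## VII. Conclusion

We determined, up to logarithmic factors, the accuracy of an online KDE for every fixed budget of bandwidth writes. Irrevocable bandwidths can reach the parametric exponent exactly when $d\le2$. Two writes are necessary and sufficient when $d=3$, and no fixed number suffices when $d\ge4$.

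The results are asymptotic. The powers of the logarithm grow with $d$, and we make no claim about the memory, running time or finite-sample performance of the rules. The lower bounds concern density estimation and log-loss, and need not hold for detection alone.
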